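# Near-Optimal Compression of Clustering Aggregation to Few Data Fragments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data fragment is a maximal set of points that no input clustering separates. Aggregation on fragments is fast when they are few, but they can be as numerous as the points. We show that, for inputs with at most $k$ clusters each, all but a few fragments can be discarded if the rest are resized. The number retained is independent of the numbers of points and of inputs. For the comparison measure, $\tilde O(k/\varepsilon^2)$ fragments suffice: every partition of either instance has a counterpart in the other with the same cluster sizes and, after a fixed nonnegative offset, at most $1+\varepsilon$ times the cost. The same bound holds for correlation clustering with similarities in $[0,1]$, for partitions into at most $k$ clusters. For partitions into at most $q$ clusters, $\tilde O(kq/\varepsilon^2)$ fragments preserve the normalized contingency tables up to average error $\varepsilon$, and hence approximately preserve mutual information. For resizings and small $\varepsilon$, we prove that the first bound is optimal up to logarithmic factors and a factor $\varepsilon^{-o(1)}$, and the second up to logarithmic factors.**

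***Index Terms*—Clustering aggregation, comparison measure, coreset, correlation clustering, data fragment, mutual information.**

## I. Introduction

Suppose that $H$ clusterings of a set $X$ of $N$ points are given. Clustering aggregation seeks one partition that agrees well with all of them. Agreement is usually judged by the comparison measure [2] or by normalized mutual information (NMI) [3].

Wu *et al.* [1] proposed to aggregate data fragments instead of points, on the ground that an optimal partition does not split a fragment. They also observed that the saving can disappear when there are many fragments, and they left a quantitative study of the number of fragments to future work. This paper determines, nearly exactly, how many fragments are needed when a small loss of accuracy is allowed.

### A. Related Work

The closest results fall into three categories.

- *Approximation algorithms.* The comparison measure is a special case of correlation clustering and has constant-factor approximations [4]. Approximation schemes exist when the output has at most $k$ clusters [5], [6]. The scheme of Karpinski and Schudy [7] takes time $N^2 2^{O(k^6/\varepsilon^2)}$.
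- *Vertex sampling.* A small sample of vertices estimates Max-Cut within $\varepsilon N^2$ [8]. The optimal sample size $O(\varepsilon^{-2})$ was obtained recently [10]–[12]. Bhaskara *et al.* [9] construct vertex coresets that preserve the maximum number of agreements in correlation clustering. These errors scale with the total edge weight, which can far exceed the minimum disagreement.
- *Other coresets.* Coresets are known for center-based clustering with fairness constraints [13] and for min-sum clustering [14]. Edge coresets for correlation clustering [15] keep all the points.

Our proofs use several established ideas. Repeated random reduction comes from the approximation of zonoids [16], [17], as does the harmonic argument in our lower bound [16]. Linear programming duality is applied to sampled instances in [8], [9]. We also use Maurey's sparsification, Dudley's chaining, and pipage rounding [18]. The main new step is a deviation bound that depends only on the mass that a partition moves away from a reference clustering. It gives a relative error for all partitions at once.

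### B. Notion of Resizing

A *resizing* changes the sizes of the fragments, setting most of them to zero, and keeps the total equal to $N$. The result is again an instance of clustering aggregation, so any fragment-based algorithm can be run on it.

We ask for more than preservation of the optimum. Every partition of either instance must have a counterpart in the other with the same cluster sizes and nearly as good a score. One resizing then serves all size constraints simultaneously. For the comparison measure we can also preserve how many points from each of $p$ given groups lie in each cluster, using about $p$ times as many fragments. This covers group fairness constraints.

Section II gives the construction. Section III states and proves the guarantees. Section IV derives aggregation algorithms, Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

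## II. Resizing Data Fragments

### A. Definitions

Table I lists the notation. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms of $k,p,q,1/\varepsilon$ only. For a function $u$ and a set $S$, we write $u(S)=\sum_{x\in S}u(x)$.

**TABLE I. Notation**

| Notation | Description |
|---|---|
| $\pi_i,\ \pi_{ij}$ | The $i$th input partition and its $j$th cluster |
| $p$ | Number of given disjoint groups covering $X$ ($p=1$ if none are given) |
| $V,\ m(x)$ | The fragments, subdivided by group, and the size of $x\in V$ |
| $w(x,y)$ | Fraction of the inputs that place $x$ and $y$ together |
| $\rho=\{\rho_1,\dots,\rho_k\}$ | A reference partition of $V$ |
| $s_a,\ m_a$ | The mass $m(\rho_a)$, and the function $m\mathbf 1_{\rho_a}$ |

More generally, a *similarity matrix* is any symmetric $w:V\times V\to[0,1]$ with unit diagonal. Taking $m\equiv1$ gives correlation clustering.

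A *partition of $m$* is a finite family $f=(f_c)$ of nonnegative integer functions on $V$ with $\sum_cf_c=m$. Here $f_c(x)$ counts the points of fragment $x$ in cluster $c$. A *fractional* partition may take real values. The cluster sizes are $t_c=f_c(V)$. The *profile* of $f$ lists the mass of each $f_c$ in each group.

A *resizing* is a nonnegative integer function $m^*$ on $V$ with the same mass as $m$ in every group. Its number of fragments is the size of its support. A *counterpart* of a partition of one of $m,m^*$ is a partition of the other with the same profile.

### B. Construction

Let $r(x,y)$ be $1$ if $\rho$ places $x$ and $y$ together, and $0$ otherwise. With $|b|$ taken entrywise, put

$$b=w-r,\qquad E=|b|\,m,\qquad \Delta(m)=\langle m,|b|\,m\rangle .$$

A *block* is the intersection of a reference cluster with a group. The algorithm moves mass between paired fragments of one block. For example, a pair of sizes $(5,3)$ becomes $(8,0)$ or $(2,6)$ with equal probability.

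**Algorithm 1** Steps of Resizing

**Input:** $w,m,\rho$, the groups, and a target $Z^*\ge Cpk$.
**Output:** a resizing $m^*$ with at most $Z^*$ fragments.
**Steps:**

1) Remove the fragments of size zero from $V$, and let $n=|V|$. If $n\le Z^*$, return $m$.
2) Call $x\in\rho_a$ *light* if
$$m(x)E(x)\le \frac{12\Delta(m)}n,\qquad m(x)\le\frac{12ks_a}n,\qquad m(x)\le\frac{12N}n.\tag{1}$$
3) In each block, form as many disjoint pairs $(x_l,y_l)$ of light fragments as possible. Put $\mu_l=\min\{m(x_l),m(y_l)\}$.
4) Draw independent uniform signs $\sigma_l$ and set $m'=m+\sum_l\sigma_l\mu_l(\mathbf 1_{x_l}-\mathbf 1_{y_l})$. Redraw until $m'$ has at most $0.9n$ fragments and $\Delta(m')\le\Delta(m)$.
5) Replace $m$ by $m'$ and go to 1).

One pass is called a *round*. It preserves the mass of every block, and $0\le m'\le2m$.

*Lemma 1:* A draw in Step 4 is accepted with probability at least $1/300$.

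*Proof:* Each condition in (1) fails for at most $n/12$ fragments. Hence there are at least $(3n/4-pk)/2\ge n/4$ pairs. Each pair independently loses a member with probability at least $1/2$, so the support condition fails with probability $e^{-\Omega(n)}$.

The quantity $\Delta(m')$ is a polynomial of degree at most two in $\sigma$, with mean $\Delta(m)-2\sum_l\mu_l^2|b(x_l,y_l)|\le\Delta(m)$. Such a polynomial is at most its mean with probability at least $e^{-4}/4$ [19, Theorem 9.24]. This exceeds $1/300$ by a constant, and $n$ is large. ■

Thus an event of probability $O(n^{-2})$ for independent signs also has probability $O(n^{-2})$ for the accepted signs. Since $n$ decreases geometrically, these probabilities sum to less than $0.05$ over all rounds.

## III. Main Theorems and Their Proofs

### A. Goodness Measures

*1) Comparison Measure:* The number of ordered pairs on which $f$ disagrees with an input, averaged over the inputs, is

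$$D(f)=\sum_c\langle f_c,(1-w)f_c\rangle+\sum_{c\ne c'}\langle f_c,wf_{c'}\rangle=\langle m,wm\rangle+\sum_ct_c^2-2\sum_c\langle f_c,wf_c\rangle,\tag{2}$$

where $1-w$ is taken entrywise. The formula applies to every similarity matrix and to fractional partitions. The cost of $\rho$ is $\Delta(m)$.

Given an offset $\kappa\ge0$, write $D^*=D$ on partitions of $m$ and $D^*=D+\kappa$ on partitions of $m^*$. A resizing is *$\varepsilon$-accurate for $D$* if, for some such $\kappa$, every partition $f$ of either instance has a counterpart $f'$ with $D^*(f')\le(1+\varepsilon)D^*(f)$.

*2) Contingency Tables and Mutual Information:* For an ensemble, define

$$\operatorname{dist}(f,f')=\frac1{NH}\sum_{i,j,c}|f_c(\pi_{ij})-f'_c(\pi_{ij})|.$$

A resizing is *$(q,\varepsilon)$-accurate for tables* if every partition of either instance into at most $q$ clusters has a counterpart within distance $\varepsilon$.

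Two distributions on $kq$ cells at $\ell_1$ distance $d$ have entropies within $O(d\log(4kq/d))$ of each other. By Jensen's inequality, passing to such a counterpart changes the mutual information with an input by $O(\varepsilon\log(2kq/\varepsilon))$ on average. The same additive bound holds for $\Phi/(NH)$, where $\Phi$ is the NMI measure of [1], if every input has at least two clusters and the original denominators are kept.

### B. Main Theorems and Proofs

Throughout, $0<\varepsilon<1$.

**Theorem 1:** Let $w$ be any similarity matrix, and let $\rho$ have at most $k$ clusters and cost $\Delta_0$. Run Algorithm 1 with
$$Z^*\ge Cpk\,\varepsilon^{-2}\log^4(2pk/\varepsilon),$$
and put $\kappa=\Delta_0-\Delta(m^*)\ge0$. With probability at least $0.95$, every partition $f$ of $m$ or $m^*$, with any number of clusters, has a counterpart $f'$ such that
$$D^*(f')\le(1+\varepsilon)D^*(f)+\varepsilon\Delta_0 .$$

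**Corollary 1:** A resizing with $O(pk\varepsilon^{-2}\log^4(2pk/\varepsilon))$ fragments can be computed in expected polynomial time so that, with probability at least $0.9$:

(a) for an ensemble whose inputs have at most $k$ clusters each, it is $\varepsilon$-accurate for $D$;

(b) for any similarity matrix with $m\equiv1$, it is $\varepsilon$-accurate for $D$ on the partitions with at most $k$ clusters.

**Theorem 2:** Let every input have at most $k$ clusters, let $p=1$, and let $\rho$ be any input. Run Algorithm 1 with
$$Z^*\ge Ckq\,\varepsilon^{-2}\log^3(2kq/\varepsilon).$$
With probability at least $0.95$, the output is $(q,\varepsilon)$-accurate for tables.

*1) Proof for the Comparison Measure:* The *support graph* of $f$ joins a fragment $x$ of group $\gamma$ to the pair $(c,\gamma)$ whenever $f_c(x)>0$.

*Lemma 2:* A fractional partition with an integer profile can be changed into a partition with the same profile, no larger cost, and an acyclic support graph.

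*Proof:* Add and subtract $\theta$ alternately along a cycle. The profile is unchanged, and each affected $f_c$ changes by some $\theta(\mathbf 1_x-\mathbf 1_y)$. The coefficient of $\theta^2$ in (2) is a sum of terms $-2(2-2w(x,y))\le0$. So $D$ is concave in $\theta$, and moving to one end of the feasible interval deletes an edge without increasing $D$. Repeat until the graph is a forest. A solution on a forest with integer margins is integral. ■

Let $M(f)$ be the cost (2) with $r$ in place of $w$, and put $N_{ac}=f_c(\rho_a)$. Call the cell $(a,c)$ *dominant* if $N_{ac}>\frac12\max\{s_a,t_c\}$. Each row and each column has at most one dominant cell.

*Lemma 3:* Every fractional partition $f$ of $m$ satisfies $|D(f)-M(f)|\le\Delta(m)$ and
$$\sum_{(a,c)\text{ not dominant}}N_{ac}\max\{s_a,t_c\}\le2M(f).$$

*Proof:* Replacing $w$ by $r$ changes the cost of a pair by at most $|b(x,y)|$, which gives the first claim. For the second, use $M(f)=\sum_{a,c}N_{ac}(s_a+t_c-2N_{ac})$ and $s_a+t_c-2N_{ac}\ge\max\{s_a,t_c\}-N_{ac}$. ■

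For a fractional partition $f$ of a size vector $\nu$, put $R(f)=D(f)-\Delta(\nu)$.

*Lemma 4:* In one round with independent signs, the following holds with probability at least $1-2n^{-2}$. Every fractional partition $f$ of $m$ or $m'$ has a fractional counterpart $f'$ in the other with
$$R(f')\le R(f)+\eta_n\big(M(f)+\Delta(m)\big),\qquad \eta_n=C\sqrt{pk/n}\,\log^2n .$$

*Proof:* See Appendix B. ■

*Proof of Theorem 1:* With probability at least $0.95$, Lemma 4 applies in every round. Since $\Delta$ never increases, Lemma 3 gives $M(f)+\Delta(m)\le R(f)+3\Delta_0$. Crossing a round in either direction therefore multiplies the nonnegative quantity $R+3\Delta_0$ by at most $1+\eta_n$.

The values of $n$ exceed $Z^*$ and decrease geometrically. Hence $\sum\eta_n\le\varepsilon/4$ and $\prod(1+\eta_n)\le1+\varepsilon/2$. At both ends of the process, $R+3\Delta_0=D^*+2\Delta_0$. This gives the stated inequality, and Lemma 2 makes the counterpart integral. ■

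*Proof of Corollary 1:* Let OPT be the least cost of a partition of $m$ in the class considered. It suffices to find, with probability $0.95$, a reference with at most $3k$ clusters and $\Delta_0\le A\cdot\mathrm{OPT}$, for an absolute constant $A\ge1$. Indeed, apply Theorem 1 with $\varepsilon/(4A)$. Its additive term is at most $\varepsilon/4$ times the cost of whichever of $f,f'$ partitions $m$. In either direction the ratio is at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$.

For (a), take a random input. Its expected cost is at most $2\,\mathrm{OPT}$ by the triangle inequality, and Markov's inequality applies.

For (b), the pivot algorithm of [4] gives a partition $\rho^0$ whose expected cost is at most five times the unconstrained optimum. If it has at most $2k$ clusters, use it. Otherwise keep its $2k$ largest clusters, the smallest of which has size $s$. Pack the other clusters, of total mass $S$, greedily into $k$ clusters of size at most $S/k+s$. Call the result $\rho$.

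Compute $M$ relative to $\rho^0$, and let $f$ have at most $k$ clusters. At least $k$ of the $2k$ largest rows have no dominant cell. Also, nondominant cells carry mass at least $S$, spread over at most $k$ columns. Lemma 3 gives $2M(f)\ge\max\{ks^2,S^2/k\}\ge Ss$. Thus $M(\rho)\le S^2/k+Ss\le4M(f)$, and so $D(\rho)\le4D(f)+5D(\rho^0)$. Markov's inequality completes the proof. ■

*2) Proof for Contingency Tables:*

*Lemma 5:* In one round with independent signs, under the assumptions of Theorem 2, the following holds with probability at least $1-n^{-2}$. Every fractional partition of $m$ or $m'$ into at most $q$ clusters has a fractional counterpart in the other within distance $C\sqrt{kq/n}\,\log^{3/2}n$.

*Proof:* See Appendix C. ■

*Proof of Theorem 2:* We may assume that a round is performed, so $N>Z^*$. Summing Lemma 5 over the rounds gives a fractional counterpart $f'$ within distance $\varepsilon/2$.

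Dependent rounding [20] turns values in $[0,1]$ on the edges of a bipartite graph into random values in $\{0,1\}$. It preserves expectations and integer vertex sums, and edges at a common vertex are negatively correlated. Apply it to the fractional parts of the $f'_c(x)$. The profile is unchanged, and the rounded value of $f'_c(\pi_{ij})$ has variance at most $f'_c(\pi_{ij})$. The expected added distance is therefore at most
$$\frac1{NH}\sum_{i,j,c}\sqrt{f'_c(\pi_{ij})}\le\sqrt{kq/N}\le\varepsilon/2.\qquad■$$

## IV. Aggregation on Resized Fragments

The approach has three steps: 1) resize the fragments; 2) aggregate the resized instance; and 3) lift the result to a counterpart on $X$.

Consider any constraint that depends only on the profile, in either setting of Corollary 1. Since $\kappa\ge0$, an $\alpha$-approximate solution for $D$ on $m^*$ is also $\alpha$-approximate for $D^*$. Its lift is feasible and $\alpha(1+\varepsilon)^2$-approximate on $X$.

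### A. Computational Complexity

For an ensemble, the values $E(x)=(wm)(x)+s_a-2(wm_a)(x)$, $x\in\rho_a$, are obtained by counting labels in time $O(nH)$. By Lemma 1, resizing takes expected time $O(NH)$. For an explicit similarity matrix it takes $O(N^2)$.

The lift reverses the rounds. For rational $w$, the minimax problem in Appendix B is a linear program. Solving it and applying Lemma 2 in each round takes polynomial time. For tables, one linear program minimizing dist, followed by dependent rounding, suffices.

For $D$ on an ensemble, Appendix B shows that one minimum-cost flow per round is enough. If $q\ge k$ bounds the number of output clusters, the network has $O(nq)$ arcs. Its costs are computed in time $O(nHq)$ and become integers after multiplication by $H$. A minimum-cost flow with $e$ arcs and integer data at most $U$ can be found with high probability in time $e^{1+o(1)}\log^2U$ [21]. The whole lift thus takes time
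$$O(NHq)+(Nq)^{1+o(1)}\log^2(NH).$$

### B. Approximation Schemes

**Corollary 2:** In both settings of Corollary 1, with rational $w$, a $(1+\varepsilon)$-approximate partition can be found with probability at least $0.9$ in expected polynomial time plus $2^{\tilde O(k/\varepsilon^2)}$. If a profile with $q$ clusters is prescribed, where $q\le k$ in setting (b), the second term is $2^{\tilde O(pk/\varepsilon^2+pq)}$.

*Proof:* Resize with accuracy $\varepsilon/3$ and solve the resized instance exactly. Without a prescribed profile, take $p=1$. The cost (2) is concave in the distribution of any single fragment over the clusters. So it suffices to examine the at most $(Z^*)^{Z^*}$ partitions that split no fragment. With a prescribed profile, Lemma 2 reduces the search to at most $(qZ^*+1)^{Z^*+pq}$ forests, each of which supports at most one solution. ■

In setting (b), this replaces the $k^6$ in the exponent of [7] by $k$, up to logarithmic factors. The polynomial in $N$ is larger.

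## V. Lower Bounds

**Theorem 3:** Let $p=1$ and $k\ge2$.

(a) For every $\delta\in(0,1)$ there is $\varepsilon_\delta>0$ with the following property. For $\varepsilon<\varepsilon_\delta$, some ensemble with at most $k$ clusters per input needs $\Omega(k\varepsilon^{-2+\delta})$ fragments in every resizing that is $\varepsilon$-accurate for $D$.

(b) For $q\ge1$ and $\varepsilon<1/8$, some such ensemble needs at least $kq/(128\varepsilon^2)$ fragments in every resizing that is $(q,\varepsilon)$-accurate for tables.

*Proof:* Part (a) is proved in Appendix D. For (b), take all maps $X\to\{1,\dots,k\}$ as inputs, with $N\ge kq/\varepsilon^2$. Define
$$\operatorname{dev}(f)=\frac1{NH}\sum_{i,j,c}|f_c(\pi_{ij})-t_c/k|.$$
On the original instance $f_c(\pi_{ij})$ is binomial for random $i$, so $\operatorname{dev}\le\sqrt{kq/N}\le\varepsilon$. Accuracy then forces $\operatorname{dev}\le2\varepsilon$ on the resized instance.

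Suppose that the resizing has $n$ fragments. Divide them into at most $q$ clusters of at most $h=\lceil n/q\rceil$ fragments each. The contribution of a cluster to dev is a convex symmetric function of its $h$ fragment sizes, padded with zeros. It is therefore smallest when they are equal. Thus $\operatorname{dev}\ge(k/h)\,\mathbb E|Y|$, where $Y$ is a centered $\mathrm{Binomial}(h,1/k)$ variable.

The variance $v$ of $Y$ is at least $h/(2k)$, and $\mathbb EY^4\le3v^2+v$. Hölder's inequality gives $\mathbb E|Y|\ge\frac12\min\{v,\sqrt v\}$. Hence $2\varepsilon\ge\frac14\min\{1,\sqrt{k/h}\}$. It follows that $h\ge k/(64\varepsilon^2)>2$ and $n\ge qh/2$. ■

## VI. Conclusion

For inputs with at most $k$ clusters, about $k/\varepsilon^2$ resized fragments are necessary in the worst case, and always sufficient, to preserve the comparison measure under all size constraints. For the contingency tables of partitions with $q$ clusters, the corresponding number is about $kq/\varepsilon^2$. Neither depends on $N$ or $H$.

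The lower bounds concern resizings only. We have not shown that the factor $p$ is necessary, or that mutual information alone needs as many fragments as the full tables. The constants have not been optimized, and no experiments are reported.

## Appendix A

In Appendices A–C one round is fixed, the signs are independent, and $\Lambda=\log n$. For $\varphi:V\to\mathbb R$, define $v(\varphi)_l=\mu_l(\varphi(x_l)-\varphi(y_l))$. Then
$$\langle m'-m,\varphi\rangle=\langle\sigma,v(\varphi)\rangle.$$

Call a set of vectors *$T$-simple* if it is covered by $n^{O(T)}$ linear subspaces of dimension $O(T)$, with absolute implied constants.

We use the following criterion. Suppose that a vector is determined by one of $n^{O(T)}$ discrete choices and by $O(T)$ real parameters. Suppose also that each coordinate is built from affine functions of the parameters by a bounded number of operations, each a fixed linear combination of two terms or a maximum or minimum of $n^{O(1)}$ terms. For each discrete choice, the vector is then affine on every face of an arrangement of $n^{O(1)}$ hyperplanes. There are $n^{O(T)}$ faces, so these vectors form a $T$-simple set.

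*Lemma 6:* Let $1\le T_0<n$. For each $T=2^iT_0<n$, fix a $T$-simple set $\mathcal A_T$. With probability at least $1-n^{-2}$, the following holds for all $v$ and $B$. If $\|v\|_2\le B/\sqrt{T_0}$, and each $\mathcal A_T$ contains a vector $v_T$ with $\|v-v_T\|_2\le B/\sqrt T$, then
$$|\langle\sigma,v\rangle|\le CB\Lambda^{3/2}.$$

*Proof:* By a $\frac12$-net and Hoeffding's inequality, the projection of $\sigma$ on a $d$-dimensional subspace has norm above $2t$ with probability at most $5^de^{-t^2/2}$. Apply this to the subspaces of level $T$ and to all sums of a subspace of level $T$ and one of level $2T$. By a union bound, all these projections have norm at most $C\sqrt{T\Lambda}$.

Write $v$ as the sum of $v_{T_0}$, the differences $v_{2T}-v_T$, and a last remainder. The term at level $T$ has norm at most $2B/\sqrt T$, so it contributes at most $CB\sqrt\Lambda$. The remainder contributes at most $2B$, because $\|\sigma\|_2\le\sqrt n$. There are $O(\Lambda)$ terms. ■

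## Appendix B

Write $\Delta=\Delta(m)$. Label sets contain $1,\dots,k$, and $m_c=0$ for every other label $c$.

*Lemma 7:* With probability at least $1-n^{-2}$, the following holds for all $L\ge0$, all finite families of real functions $\delta_c$ with $|\delta_c|\le2m$ and $\sum_c\|\delta_c\|_1\le2L$, and all reals $\alpha_{a\gamma},\lambda_{c\gamma}$. Put $G_c=bm_c+w\delta_c$. For $x\in\rho_a$ in group $\gamma$, put
$$\varphi(x)=\Big(\max_c\,[G_c(x)-\lambda_{c\gamma}]-G_a(x)-\alpha_{a\gamma}\Big)_+,\tag{3}$$
and let $K=m(\{\varphi>0\})$. Then
$$|\langle m'-m,\varphi\rangle|\le C\Lambda^2\Big(\Delta\sqrt{pk/n}+\sqrt{pLK\Delta/n}\Big).$$

*Proof:* We have $G_c=b(m_c+\delta_c)+r\delta_c$. The first term is at most $3E$ in absolute value, and the second is constant on each reference cluster. Put $E_l=E(x_l)+E(y_l)$ and $v=v(\varphi)$. Each pair lies in one block, so by (1),
$$|v_l|\le6\mu_lE_l,\qquad \mu_lE_l\le24\Delta/n,\qquad\|v\|_2\le C\Delta/\sqrt n.\tag{4}$$

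Let $T_0=pk$. Fix a level $T<n$ and put $\tau=2pL/T$. Call $c$ *heavy* if $\|\delta_c\|_1>\tau$. There are at most $T/p$ heavy labels. For all other labels set $\hat\delta_c=0$.

For heavy $c$, round each $\delta_c(y)$ independently and without bias to an adjacent multiple of $\tau$. The result $\hat\delta_c(y)$ has variance at most $\tau|\delta_c(y)|$ and is nonzero with probability at most $|\delta_c(y)|/\tau$. Thus $(b\hat\delta_c)(x)$ has variance at most $2\tau E(x)$, and the expected number of nonzero entries is at most $T$. By the inequalities of Bernstein and Markov, some outcome has at most $2T$ nonzero entries and satisfies
$$|b(\hat\delta_c-\delta_c)(x)|\le C\big(\sqrt{\tau\Lambda E(x)}+\tau\Lambda\big)$$
for all $x$ and all heavy $c$. For the other labels this error is at most $\tau$.

On $\rho_a$, the function $r\delta_c$ equals $\delta_c(\rho_a)$. Keep the at most $T$ such numbers that exceed $\tau$ in absolute value, and replace the others by zero. Adding the result to $b(m_c+\hat\delta_c)$ gives functions $\hat G_c$ with
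$$|\hat G_c-G_c|\le\omega/2,\qquad\omega(x)=C\big(\sqrt{\tau\Lambda E(x)}+\tau\Lambda\big).$$

Define $\hat\varphi$ by (3), using $\hat G$ and subtracting $\omega(x)$ inside the positive part. Then $(\varphi-2\omega)_+\le\hat\varphi\le\varphi$. Let $\hat v$ be $v(\hat\varphi)$ with coordinate $l$ clipped to $[-6\mu_lE_l,6\mu_lE_l]$. We obtain
$$|v_l-\hat v_l|\le\mu_l\min\{2\omega(x_l)+2\omega(y_l),\,12E_l\}\le C\mu_l\sqrt{\tau\Lambda E_l}.$$
Both coordinates vanish unless the pair meets $\{\varphi>0\}$, and such pairs have $\sum\mu_l\le K$. By (4),
$$\|v-\hat v\|_2^2\le C\tau\Lambda K\Delta/n\le Cp\Lambda LK\Delta/(nT).$$

It remains to check that the vectors $\hat v$ lie in a fixed $T$-simple set. Nonheavy labels outside $\{1,\dots,k\}$ have $\hat G_c=0$. They can be replaced by one label carrying their smallest $\lambda_{c\gamma}$ in each group. After renaming, at most $k+T/p+1$ labels remain.

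The discrete choice consists of the number of labels and the positions of the nonzero entries and kept numbers. The real parameters are their values, the $O(T)$ remaining numbers $\alpha_{a\gamma},\lambda_{c\gamma}$, and $\tau,\sqrt\tau$, treated as two free variables. The criterion of Appendix A applies, and Lemma 6 gives the claim. ■

*Proof of Lemma 4:* For each $y$ and $a$, the number $b(m'_a-m_a)(y)$ is a sum of independent signed terms. By (1), their squares sum to at most $24ks_aE(y)/n$. So with probability at least $1-n^{-2}$,
$$|b(m'_a-m_a)(y)|\le C\sqrt{k\Lambda/n}\,\big(s_a+E(y)\big)\quad\text{for all }y,a.\tag{5}$$
Assume (5) and the event of Lemma 7. Let $\{\nu,\nu'\}=\{m,m'\}$, let $f$ be a fractional partition of $\nu$, and put $M=M(f)$.

*Step 1: The moved mass.* Rename the labels, adding empty clusters, so that every dominant cell has the form $(a,a)$ and cluster $a$ is empty if row $a$ has no dominant cell. Take $\rho_c=\emptyset$ for the remaining labels. Let $z_c$ equal $f_c$ outside $\rho_c$ and zero on $\rho_c$. Put
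$$o_a=\sum_cz_c(\rho_a),\qquad u_c=z_c(V),\qquad L=\sum_ao_a.$$
If $u_a>0$ for some $a\le k$, then $(a,a)$ is dominant and $s_a<2t_a$. Lemma 3 therefore gives
$$\sum_ao_as_a\le2M,\qquad\sum_au_as_a\le4M,\qquad L^2\le k\sum_ao_a^2\le2kM.\tag{6}$$

For $\xi\ge0$, let $\mathcal Z(\xi)$ be the polytope of nonnegative families $z'$ such that:

- $\sum_cz'_c\le\xi$;
- $\sum_cz'_c$ has the same mass as $\sum_cz_c$ in every block;
- each $z'_c$ has the same mass as $z_c$ in every group.

It is nonempty whenever $\xi$ has the same block masses as $m$. Both $\mathcal Z(\nu)$ and $\mathcal Z(\nu')$ lie in $\mathcal Z(2m)$. Define the linear map
$$\delta_c(z')=z'_c-\mathbf 1_{\rho_c}\sum_dz'_d .$$
Then $f_c=\nu_c+\delta_c(z)$. For any $z'\in\mathcal Z(\nu')$, the family $f'_c=\nu'_c+\delta_c(z')$ is a fractional counterpart of $f$.

*Step 2: Expanding the cost.* With $\delta=\delta(z')$, formula (2) gives
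$$R(f')=\sum_ct_c^2-\sum_as_a^2-4\sum_as_a\delta_a(\rho_a)-4\sum_a\langle b\nu'_a,\delta_a\rangle-2\sum_c\langle\delta_c,w\delta_c\rangle.$$
The same formula holds for $f$, with $\nu$ and $z$. We have $\delta_a(\rho_a)\ge-o_a$, with equality for $z$.

Also, $\|\delta_a\|_1\le u_a+o_a$ and $\sum_a|\delta_a|\le4m$. By (5) and (6), replacing $\nu'_a$ or $\nu_a$ by $m_a$ changes the formula by at most $C\sqrt{k\Lambda/n}\,(M+\Delta)$. Hence
$$R(f')-R(f)\le2\big(\Psi(z)-\Psi(z')\big)+C\sqrt{k\Lambda/n}\,(M+\Delta),\tag{7}$$
where
$$\Psi(z')=2\sum_a\langle bm_a,\delta_a(z')\rangle+\sum_c\langle\delta_c(z'),w\delta_c(z')\rangle.$$

For $g\in\mathcal Z(2m)$, put $G_c=bm_c+w\delta_c(g)$ and
$$P_g(z')=\sum_c\langle G_c,\delta_c(z')\rangle=\sum_a\sum_{x\in\rho_a}\sum_cz'_c(x)\big(G_c(x)-G_a(x)\big).$$
Since $w$ is symmetric,
$$\Psi(z)-\Psi(z')=2P_{(z+z')/2}(z-z').\tag{8}$$

*Step 3: Duality.* Fix $g\in\mathcal Z(2m)$. The family $\delta(g)$ satisfies the hypotheses of Lemma 7. Let $m^\theta=(1-\theta)m+\theta m'$, and let $W(\theta)$ be the maximum of $P_g$ on $\mathcal Z(m^\theta)$. The function $W$ is continuous, concave, and piecewise linear on $[0,1]$.

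For $\theta<1$, take an optimal dual solution. Let $\alpha$ and $\lambda$ be the multipliers of the block and group constraints. Since $m^\theta>0$, the multipliers of the capacities form exactly the function $\varphi$ in (3). Wherever $W$ is differentiable, $W'(\theta)=\langle m'-m,\varphi\rangle$.

By complementary slackness, every fragment with $\varphi>0$ is moved entirely. So $m^\theta(\{\varphi>0\})\le L$, and $K\le L/(1-\theta)$. Integrating Lemma 7, and using $\int_0^1(1-\theta)^{-1/2}d\theta=2$ and (6), gives
$$|W(1)-W(0)|\le C\Lambda^2\sqrt{pk/n}\,(M+\Delta).\tag{9}$$

*Step 4: One counterpart for all $g$.* Since $z\in\mathcal Z(\nu)$, for every $g$ some $z'\in\mathcal Z(\nu')$ makes $P_g(z-z')$ at most the right side of (9). This expression is affine in each of $g$ and $z'$. By the minimax theorem, one $z'$ works for all $g\in\mathcal Z(2m)$. Taking $g=(z+z')/2$ and using (7) and (8) proves the lemma. ■

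For an ensemble, $w$ is an average of positive semidefinite matrices. Then $\Psi$ is convex, and $\Psi(z)-\Psi(z')\le2P_z(z-z')$. Step 4 can therefore be replaced by maximizing $P_z$ over $\mathcal Z(\nu')$. This is the flow problem used in Section IV: mass passes from blocks through fragments to the pairs $(c,\gamma)$.

## Appendix C

*Proof of Lemma 5:* Let $\{\nu,\nu'\}=\{m,m'\}$, and let $f$ partition $\nu$. For an array $g$ with entries $g_{ijc}\in[-1,1]$, put $h_c=H^{-1}\sum_{i,j}g_{ijc}\mathbf 1_{\pi_{ij}}$. Then
$$N\operatorname{dist}(f,f')=\max_g\sum_c\langle h_c,f_c-f'_c\rangle.$$

Fix $g$. By duality, the maximum of $\sum_c\langle h_c,f'_c\rangle$ over fractional counterparts equals $\sum_c\lambda_ct_c+\langle\nu',\varphi\rangle$ for some $\lambda$, where $\varphi=\max_c(h_c-\lambda_c)$. Also, $\sum_c\langle h_c,f_c\rangle\le\sum_c\lambda_ct_c+\langle\nu,\varphi\rangle$. The minimax theorem gives
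$$\min_{f'}N\operatorname{dist}(f,f')\le\sup_{g,\lambda}|\langle m'-m,\varphi\rangle|.$$
By (1), $\|\mu\|_2\le4N/\sqrt n$. Moreover, $\|v(\varphi)\|_2\le2\|\mu\|_2$.

Let $e_x$ be the unit vector with entries $H^{-1/2}\mathbf 1[x\in\pi_{ij}]$. Then $\langle e_x,e_y\rangle=w(x,y)$, and $h_c(x)=\langle e_x,\psi_c\rangle$ for a vector with $\|\psi_c\|_2^2\le k$.

Take $T_0=kq$ and fix a level $T$. Starting from $\psi_c$, repeatedly subtract from the current vector its projection on some $e_x$, as long as one such projection has length above $\sqrt{kq/T}$. Each step reduces the squared norm by more than $kq/T$, so there are at most $T/q$ steps. Thus $h_c$ is uniformly within $\sqrt{kq/T}$ of a linear combination of $T/q$ columns of $w$.

Substituting these combinations in $\varphi$ changes $v(\varphi)$ by at most $2\|\mu\|_2\sqrt{kq/T}$. The resulting vectors form a $T$-simple set, since there are at most $n^T$ choices of columns and $T+q$ real parameters. Apply Lemma 6 with $B=8N\sqrt{kq/n}$. ■

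## Appendix D

Fix an even integer $Q\ge2$ and an integer $n_0\ge1$. Put $d=\lceil Q(16n_0)^{2/Q}\rceil\ge3$. Let $v$ be uniform on the unit sphere of $\mathbb R^d$, and let $\beta=\mathbb E|v_1|=\Theta(d^{-1/2})$. Positive constants that depend only on $Q$ are written $c_Q$.

*Lemma 8:* If a measurable function $\chi$ from the sphere to $[0,1]$ has mean $P$, then $\|\mathbb E[\chi(v)v]\|^2\le\beta^2P(1-P)$.

*Proof:* Replacing $\chi$ by $1-\chi$, assume $P\le1/2$. The left side is largest for a cap $\{v_1\ge\theta\}$, where it equals $\frac14\beta^2(1-\theta^2)^{d-1}$. With $y=\Pr(|v_1|\le\theta)$, the claim becomes
$$U(\theta)=1-y^2-(1-\theta^2)^{d-1}\ge0.$$
The density of $v_1$ at $t$ is proportional to $(1-t^2)^{(d-3)/2}$. Differentiation shows that $U'(\theta)$ has the sign of
$$A_d-\frac1{1-\theta^2}\int_0^1\Big(\frac{1-\theta^2t^2}{1-\theta^2}\Big)^{(d-3)/2}dt$$
for a constant $A_d$. This expression decreases in $\theta$. Since $U(0)=U(1)=0$, the claim follows. ■

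*Lemma 9:* Let $F(u)=\sum_ja_j|\langle u,v^j\rangle|$, where $(a_j)$ is a probability distribution on at most $n_0$ unit vectors $v^j$. Then $\max_{\|u\|=1}F(u)\ge\beta(1+\zeta)$, where $\zeta=c_Qn_0^{-(Q+1)/(2Q-2)}\le1$.

*Proof:* The mean of $F$ on the sphere is $\beta$. Write its maximum as $\beta(1+\zeta')$; we may assume $\zeta'\le1$. For standard Gaussian $u$, put $G(u)=(1+\zeta')\beta\|u\|-F(u)\ge0$. Since $\beta\|u\|=\mathbb E_v|\langle u,v\rangle|$, we have $\|G\|_1=\zeta'\sqrt{2/\pi}$ and $\|G\|_2\le2$.

Let $h\ne0$ be the coefficient of the normalized Hermite polynomial of degree $Q$ in the absolute value function. The degree-$Q$ components of $|\langle u,v\rangle|$ and $|\langle u,v'\rangle|$ have inner product $h^2\langle v,v'\rangle^Q\ge0$. Hence the degree-$Q$ component of $F$ has squared norm at least $h^2/n_0$. That of $\beta\|u\|$ has squared norm
$$h^2\,\mathbb Ev_1^Q\le h^2(Q/d)^{Q/2}\le h^2/(16n_0).$$
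So the degree-$Q$ component $G_Q$ of $G$ has norm at least $|h|/(2\sqrt{n_0})$. Gaussian hypercontractivity [19] and Hölder's inequality give
$$\|G_Q\|_2\le Q^{Q/2}\|G\|_{1+1/Q}\le2Q^{Q/2}\|G\|_1^{(Q-1)/(Q+1)}.$$
Comparing the two bounds proves the lemma. ■

*Proof of Theorem 3(a):* Let $X$ consist of $k'=\lfloor k/2\rfloor$ copies of a set of $s$ points on the sphere. Choose the sets so that their empirical distribution tends to the uniform one as $s\to\infty$.

A random input separates the copies. It keeps each copy whole with probability $\beta^2/(d+\beta^2)$. Otherwise it chooses a uniform coordinate $j$ and splits the copy by independent signs, the sign of a point $v$ having mean $v_j$. Every input has at most $k$ clusters. For distinct points of one copy,
$$2w(v,v')-1=\frac{\beta^2+\langle v,v'\rangle}{d+\beta^2}.\tag{10}$$
On the diagonal the left side is at least the right side. Between copies, $2w-1=-1$. A finite list of inputs realizes $w$ with uniform error $o(1)$, which affects the estimates below by $o(s^2)$.

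Define the gain $\Gamma(f)=\sum_c\langle f_c,(2w-1)f_c\rangle$. By (2), $D+\Gamma$ is constant on each instance. Put $A_0=\beta^2/(d+\beta^2)=\Omega(d^{-2})$.

Consider first the original instance. Splitting clusters between copies can only raise the gain. Within a copy, let the clusters have masses $sP_c$ and vector sums $s\psi_c$. Couple the empirical and uniform distributions at mean distance $o(1)$. Each cluster then induces a function as in Lemma 8, and the vectors $\psi_c$ change by $o(1)$ in total. Hence $\sum_c(\beta^2P_c^2+\|\psi_c\|^2)\le\beta^2+o(1)$. By (10),
$$\max\Gamma\le(A_0+o(1))\,k's^2.\tag{11}$$

Now let a resizing have at most $k'n_0/2$ fragments, with mass $S_i$ in copy $i$. At least half of the copies retain at most $n_0$ fragments. Split each copy by the hyperplane orthogonal to a unit vector $u$ that maximizes its function $F$. The two normalized vector sums satisfy $\|\psi_+\|^2+\|\psi_-\|^2\ge F(u)^2/2$, and $P_+^2+P_-^2\ge1/2$.

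Copy $i$ therefore has gain at least $A_0S_i^2(1+\zeta_i)$. By Lemma 9 we may take $\zeta_i=\zeta$ for at least half of the copies, and $\zeta_i=0$ for the others. Since $\sum_iS_i=k's$, the Cauchy–Schwarz inequality shows that the total gain is at least
$$\frac{A_0(k's)^2}{\sum_i(1+\zeta_i)^{-1}}\ge A_0k's^2(1+\zeta/4).\tag{12}$$

On both instances the partition into singletons has gain $N$. On the original instance it costs at most $k's^2$. Apply $\varepsilon$-accuracy to this partition and to an optimal partition of the resized instance. The offset cancels, and we find that resizing raises the maximum gain by at most $2\varepsilon k's^2$. By (11) and (12), for large $s$,
$$\varepsilon\ge A_0\zeta/9\ge c_Q\,n_0^{-\frac12-\frac1{Q-1}-\frac4Q}.$$

Take $n_0=\lceil\varepsilon^{-2+\delta}\rceil$, with $Q$ large in terms of $\delta$. The last inequality fails for all sufficiently small $\varepsilon$. Every $\varepsilon$-accurate resizing therefore has more than $k'n_0/2$ fragments. ■
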